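# A note on the minimax value of moment information in regression error density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much a known smooth moment restriction can improve pointwise estimation of the error density in nonparametric regression when all estimators are admitted. The covariate is univariate and the regression function has a Lipschitz derivative. Performance is measured by the local minimax mean squared error around a smooth positive density. If the error density has a Lipschitz derivative, there is no gain in first order. In this case we find the exact $n^{-1}$ terms for both the value of the restriction and the cost of the unknown regression function. For skewed errors the variance reduction of residual-based empirical likelihood falls short of this value. If the error density is only Hölder continuous of order $\beta<1/4$, the restriction can lower the risk in first order. A known variance then multiplies the minimax risk asymptotically by $(1-\mathrm{Corr}^2(\varepsilon,\varepsilon^2))^\beta$, a factor that can be arbitrarily small.

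AMS Classification: 62G07, 62G08, 62C20

Keywords and Phrases: auxiliary information, empirical likelihood, error distribution, minimax lower bound, second order efficiency

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the model
$$Y_i=m(X_i)+\varepsilon_i,\tag{1.1}$$
where the errors are centered, independent of the covariates, and have density $f$. The aim is to estimate $f(y)$ at a fixed point $y$. Suppose that we are also told that
$$E[g(\varepsilon_1)]=0\tag{1.2}$$
for a given function $g$, for instance because the error variance is known.

For observed errors, Chen (1997) showed that empirical likelihood weights [see Qin and Lawless (1994)] lower the variance of a kernel estimator by a term of order $n^{-1}$. Oryshchenko and Smith (2019) extended this to residuals involving a finite-dimensional parameter. Muhsal and Neumeyer (2010), building on Kiwitt et al. (2008), treated model (1.1). They found that the weights change the variance in order $n^{-1}$, and the squared bias already in the leading order $n^{-4/5}$. These results compare particular estimators. They leave open how much (1.2) is worth to a statistician who may use any estimator.

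Efromovich (2005) proved that, for smooth densities and integrated risk, residuals can replace the errors without loss in first order. For the pointwise risk even the first order is delicate. Optimal kernels were found by Sacks and Ylvisaker (1981), but in such problems the best linear estimator is in general only within a constant factor of minimax [see Sacks and Strawderman (1982) and Donoho and Liu (1991)]. Second order minimax results such as those of Golubev and Levit (1996) and Dalalyan et al. (2006) start from an explicit leading term, which is not available here.

We answer the question for two smoothness classes. For densities with a Lipschitz derivative we compute differences of minimax risks up to $o(n^{-1})$, without evaluating the risks themselves. It follows that a first order gain over the residual-based kernel estimator reflects a shortcoming of that estimator. For Hölder densities of order $\beta<1/4$, with the same class of regression functions, a first order gain over all estimators does exist, and we determine it exactly. The orders $1/4\le\beta<2$ are not treated. Our estimators serve to show that the lower bounds are sharp. They use the constants and the center of the local class and are not meant for practical use.

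Section 2 introduces the risks. Section 3 contains the two theorems and their proofs, and section 4 compares the bounds with empirical likelihood. The assumptions are collected in the appendix.

## 2 Definition of the minimax risks

For $0<\beta<1$ let $[f]_\beta$ be the Hölder constant of $f$, and let $[f]_2$ be the Lipschitz constant of $f'$. Fix a smooth positive centered density $f_0$ satisfying (1.2), and put
$$\mathcal F_n=\Big\{f\text{ density}:\ [f]_\beta\le L,\ \ \sup|f-f_0|\le r_n,\ \ \int|x|^{4\kappa}f(x)\,dx\le M\Big\}.$$
The radius $r_n\to0$ and the constants are specified in the appendix. Define
$$R_n(g)=\inf_T\sup E[(T-f(y))^2].$$
The infimum is over all estimators in model (1.1). The supremum is over all centered $f\in\mathcal F_n$ satisfying (1.2), and over the regression functions and design densities of assumption 1. Thus $R_n(0)$ is the risk without additional information. As a benchmark, let $R_n^{\rm obs}$ be the minimax risk over all of $\mathcal F_n$ when $\varepsilon_1,\dots,\varepsilon_n$ are observed.

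Write $E_0$ for expectation when $\varepsilon$ has density $f_0$, and set
$$\sigma^2=E_0[\varepsilon^2],\qquad \tilde g(x)=g(x)-xE_0[g'(\varepsilon)],\qquad V=E_0[\tilde g(\varepsilon)\tilde g(\varepsilon)^\top],$$
$$\zeta=f_0(y)\tilde g(y)+f_0'(y)E_0[\varepsilon\tilde g(\varepsilon)].$$
The function $\tilde g$ is the familiar influence function of a residual average [see Müller et al. (2004)]. Let $V^+$ be the Moore–Penrose inverse of $V$. Since $b^\top Vb=0$ implies $b^\top\tilde g\equiv0$, the vector $\zeta$ lies in the range of $V$.

For $\psi_b(x)=f_0'(y)x-b^\top\tilde g(x)$ let
$$\Lambda(b)=E_0[\psi_b^2(\varepsilon)]+2f_0(y)\psi_b(y)=\Lambda(0)-2b^\top\zeta+b^\top Vb.\tag{2.1}$$
This is minimal at $b_*=V^+\zeta$, with value
$$\Delta=\sigma^2f_0'(y)^2+2yf_0(y)f_0'(y)-\zeta^\top V^+\zeta .$$

Further put
$$\gamma=V^+E_0[\varepsilon\tilde g(\varepsilon)],\qquad \sigma_g^2=E_0[(\varepsilon-\gamma^\top\tilde g(\varepsilon))^2].$$
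This is the efficiency bound of Qin and Lawless (1994) for a location parameter. It is positive, because the derivative of $x-\gamma^\top\tilde g(x)$ has mean one under $f_0$. Finally, with $Z$ standard normal, let
$$C_\beta=\sup_{[\phi]_\beta\le1}\ \inf_T\ \sup_{\mu\in\mathbb R}E[(T(\mu+Z)-\phi(\mu))^2].$$
The choice $T=\phi$ shows $C_\beta<\infty$, and a two-point argument shows $C_\beta>0$.

## 3 Asymptotic results

**3.1 (Theorem for smooth error densities)** *Let $\beta=2$. Under assumptions 1–4, $R_n^{\rm obs}$ is of exact order $n^{-4/5}$ and*
$$R_n(g)=R_n^{\rm obs}+\frac{\Delta}{n}+o\Big(\frac1n\Big).$$
*In particular $R_n(g)/R_n(0)\to1$ and $n(R_n(0)-R_n(g))\to\zeta^\top V^+\zeta$.*

**3.2 (Theorem for rough error densities)** *Let $0<\beta<1/4$. Under assumptions 1–4,*
$$R_n(g)=(C_\beta+o(1))\,L^2\Big(\frac{\sigma_g^2}{n}\Big)^{\beta}.$$
*In particular $R_n(g)/R_n(0)\to(\sigma_g^2/\sigma^2)^\beta$.*

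In the second case a kernel estimator based on observed errors has risk $O(n^{-2\beta/(2\beta+1)})=o(n^{-\beta})$. The leading term in Theorem 3.2 is therefore entirely due to the unknown regression function.

Paragraphs 3.3 and 3.4 serve both proofs. Theorem 3.1 is proved in 3.5–3.7, and Theorem 3.2 in 3.8–3.9.

Throughout, $h=n^{-1/5}$, $n$ is large, and all bounds are uniform over the parameters. We write $o_2(\cdot)$ for a bound in the $L^2$ norm. Randomized estimators are allowed, since averaging removes the randomization without increasing the risk. Estimators may also be clipped to a fixed bounded interval containing the target. Events of probability $O(n^{-2})$ can therefore be ignored, and we call them negligible.

**3.3 (Residual averages)** From at least $n^{0.79}$ observations one can compute an estimator $\hat m$ with $|\hat m|\le K$ such that, outside a negligible event,
$$\|\hat m-m\|_{L^2[0,1]}\le n^{-0.31}.\tag{3.1}$$
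Indeed, truncated piecewise linear least squares on $j$ observations has mean integrated squared error $O((j^{-1}\log j)^{4/5})$ under assumption 1 and bounded error variance [see Györfi et al. (2002), section 11.2]. Compute it on $\lceil\log^2n\rceil$ disjoint groups. By the inequalities of Markov and Hoeffding, outside a negligible event more than half of these estimates lie within $n^{-0.31}/3$ of $m$. Select one that lies within $2n^{-0.31}/3$ of more than half of them.

Now fix a function $\tilde m$ with $|\tilde m|\le K$ and $\|\tilde m-m\|_{L^2[0,1]}\le2n^{-0.31}$. For $n_1=n(1+o(1))$ further observations let $e_i=Y_i-\tilde m(X_i)$. Denote their average by $\bar e$ and their expectation by $\mu=O(n^{-0.31})$. Let $f_1$ be the density of $e_i-\mu$.

The variable $e_i-\mu$ is the sum of $\varepsilon_i$ and an independent, bounded, centered variable with variance $o(h^3)$. Taylor's formula gives $\int gf_1=o(h^3)$. For $\beta=2$ we also have $[f_1]_2\le L$ and $\sup|f_1-f|=o(h^3)$. By uniform integrability, $\int\phi f_1\to\int\phi f_0$ for every continuous $\phi=O(1+|x|^{2\kappa})$.

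Let $s$ be a statistic with
$$|s|\le h,\qquad\|s-\mu\|_4=O(n^{-1/2}),\qquad s=\bar e+o_2(h^3).\tag{3.2}$$
With $\tilde g_n(x)=g(x)-\int gf_1-x\int g'f_1$ we then have
$$\hat g(s):=\frac1{n_1}\sum_i g(e_i-s)=\frac1{n_1}\sum_i\tilde g_n(e_i-\mu)+o_2(h^3).\tag{3.3}$$
To verify this, expand around $s=\mu$. By Hölder's inequality the quadratic remainder has $L^2$ norm $O(hn^{-1/2})$. Replacing the average of $g'(e_i-\mu)$ by its expectation costs $O(n^{-1})$.

If $s_0$ satisfies the last two conditions in (3.2) and $n^{-0.21}\le\delta\le h$, then $s_0$ clipped to $[-\delta,\delta]$ satisfies all three. Indeed $|\mu|\le\delta/2$, so clipping does not increase $|s_0-\mu|$ and moves $s_0$ by at most $2(s_0-\mu)^2/\delta$.

**3.4 (Submodels satisfying the restrictions)** Let the vector $H$ consist of the constant $1$ and a basis of the span of $x,g_1,\dots,g_k$. Its components are continuous and linearly independent. Hence there is a vector $\xi$ of functions in $C_c^\infty(\mathbb R\setminus\{y\})$ such that $\int H\xi^\top$ is the identity matrix.

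Given $\varphi\in L^2(f_0)$ and $\epsilon>0$, there is $\xi_*\in C_c^\infty(\mathbb R\setminus\{y\})$ with
$$\int H\xi_*=E_0[H\varphi],\qquad\Big|\int\frac{\xi_*^2}{f_0}-E_0[\varphi^2]\Big|\le\epsilon.\tag{3.4}$$
To obtain it, approximate $f_0\varphi$ in $L^2(1/f_0)$ and correct by a linear combination of the components of $\xi$. Let $S$ be the union of the supports of $\xi$ and $\xi_*$.

For a number $\nu$, small $t$ and a function $p_t^0$ define
$$\Psi(t)=\int H(x-\nu t)p_t^0(x)\,dx-E_0[H],$$
$$z(t)=-\Big(\int H(x-\nu t)\xi(x)^\top dx\Big)^{-1}\Psi(t),\qquad p_t=p_t^0+z(t)^\top\xi.\tag{3.5}$$
Then $f=p_t(\cdot+\nu t)$ has integral one, is centered and satisfies (1.2). If $f\in\mathcal F_n$, we obtain a submodel by taking a uniform design and $m\equiv\nu t$. In it the $Y_i$ have density $p_t$ and the covariates carry no information.

**3.5 (The window problem)** Let $\beta=2$. We split $f(y)$ into the mass of a small window around $y$ and the shape of $f$ within it. The shape will contribute the same unknown amount to every risk. Put
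$$\delta=\max(r_n,n^{-0.21}),\qquad\eta=\sqrt{\delta h},\qquad w=n^{-0.155},\qquad a=n^{-0.156}.$$
Then $w^2\log n=o(r_n)$, $\delta=o(\eta)$, $\eta=o(h)$ and $h=o(w)$. Let
$$I=[-w,w],\qquad p=2wf_0(y),\qquad\bar q(u)=f_0(y)+f_0'(y)u,\qquad n^\pm=\lfloor(1\pm\eta)np\rfloor .$$

For a class $Q$ of positive functions on $I$ with integral $p$, let $\rho(j,Q)$ be the minimax mean squared error for estimating $q(0)$ from $j$ observations with density $q/p$. Define
$$Q_n=\Big\{q:\int_Iq=p,\ [q]_2\le(1+\eta)L,\ \sup|q-\bar q|\le\eta\Big\},\qquad\rho_n=\rho(n^-,Q_n).$$
A kernel estimator with bandwidth $h$ shows that $\rho_n=O(h^4)$.

Call $c$ a *center* if $\int_Ic=p$, $[c]_2\le(1-\eta)L$ and $c'(0)=f_0'(y)$. Every center satisfies $c=\bar q+O(w^2)$. Let
$$Q(c)=\Big\{q:\int_Iq=p,\ [q]_2\le(1-\eta)L,\ \sup|q-c|\le a^2\Big\}.$$
We claim that the hardest of these small classes is essentially as hard as $Q_n$:
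$$\sup_c\rho(n^+,Q(c))\ge\rho_n-o(1/n).\tag{3.6}$$

Suppose that $n^-$ observations are given, with $q\in Q_n$. Divide $I$ into equal cells of length of order $n^{-0.157}$. Use $\lceil\eta np\rceil$ observations to estimate the cell averages of $q$. Since $\eta n\cdot n^{-5\cdot0.157}\ge n^{0.01}$, Bernstein's inequality shows that all errors are at most $n^{-0.314}$ outside a negligible event.

Choose $\tilde q\in Q_n$ whose cell averages match the estimates to this accuracy. Every cell contains a point where $|\tilde q-q|\le2n^{-0.314}$. Linear interpolation and extrapolation from such points two cells apart, together with $[\tilde q-q]_2\le3L$, gives $\sup|\tilde q-q|=O(n^{-0.314})\le a^2$.

Let $d=\tilde q'(0)-f_0'(y)$. Evaluating $\tilde q-\bar q$ at $\pm w$ gives $|d|w\le2\eta$. With $\alpha=(5+4/f_0(y))\eta$ put
$$q^\circ(u)=(1-\alpha)(q(u)-du)+\alpha\bar q(u),\qquad c(u)=(1-\alpha)(\tilde q(u)-du)+\alpha\bar q(u).$$
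Then $c$ is a known center and $q^\circ\in Q(c)$.

Moreover, $q^\circ$ is a mixture of $q$, with weight $1-\alpha$, and the known nonnegative function $\bar q(u)-(1-\alpha)du/\alpha$. By Hoeffding's inequality, outside a negligible event the remaining observations suffice to simulate $n^+$ observations from $q^\circ/p$. Since $q^\circ(0)=(1-\alpha)q(0)+\alpha f_0(y)$, we obtain
$$(1-\alpha)^2\rho_n\le\sup_c\rho(n^+,Q(c))+O(n^{-2}).$$
As $\alpha\rho_n=o(1/n)$, this proves (3.6).

In the next two paragraphs we show that
$$R_n(g)=\rho_n+\frac{f_0(y)^2}{n}\Big(\frac1p-1\Big)+\frac\Delta n+o\Big(\frac1n\Big),\tag{3.7}$$
and that the same holds for $R_n^{\rm obs}$ with $\Delta$ replaced by $0$. Theorem 3.1 follows, because the usual two-point argument with a bump of width $h$ and height of order $h^2$ bounds $R_n^{\rm obs}$ below by a multiple of $h^4$. We write $\psi=\psi_{b_*}$.

**3.6 (The upper bound in the smooth case)** Set aside two samples of size $\lceil\delta n\rceil$. The main sample then has size $n_1=n(1-O(\delta))$. Compute $\hat m$ from the first sample, condition on that sample, and apply 3.3 with $\tilde m=\hat m$. Let $f_2=f_1(\cdot-\mu)$ be the density of the residuals. Then $\sup|f_2-f_0|=O(\delta)$, and $f_1'(y)\to f_0'(y)$ because the second derivatives are bounded.

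Let $I'=[y-2w,y+2w]$. Put $e_i^\circ=y$ if $e_i\in I'$, and $e_i^\circ=e_i$ otherwise. Let $s_0$ be the average of $e_i^\circ$ over the main sample plus the average of $e_i-e_i^\circ$ over the second sample. Let $s$ be $s_0$ clipped to $[-\delta,\delta]$. We have $E[s_0]=\mu$, $|e_i-e_i^\circ|\le2w$, $E[(e_i-e_i^\circ)^2]=O(w^3)$ and $w^3/(\delta n)=o(h^6)$. Hence $s$ satisfies (3.2).

Let $N$ and $N'$ count the main residuals in $y+s+I$ and in $I'$, respectively. Let $P_s$ and $P'$ be the integrals of $f_2$ over these intervals. Then $P_s=p(1+O(\delta))$ and
$$q_s(u):=p\,f_2(y+s+u)/P_s\in Q_n .$$

Let $\mathcal G$ be generated by the second sample and the $e_i^\circ$ of the main sample. The statistic $s$ is $\mathcal G$-measurable. Given $\mathcal G$, the count $N$ is binomial with parameters $N'$ and $P_s/P'$. Given $\mathcal G$ and $N$, the values $e_i-y-s$ that fall into $I$ are independent with density $q_s/p$.

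Apply to the first $n^-$ of these values an estimator $\tilde T$ with maximal risk at most $\rho_n+n^{-2}$ on $Q_n$. The event $N<n^-$ is negligible by Bernstein's inequality. On it we may, for the analysis, complete the sample by artificial observations. Define
$$T=\frac{N}{n_1p}\,\tilde T-b_*^\top\hat g(s).$$

Put $\psi_n(x)=f_1'(y)x-b_*^\top\tilde g_n(x)$ and $\phi_n(x)=f_0(y)1\{x=y\}/P'+\psi_n(x-\mu)$. We claim that
$$T-f(y)=Z_1+Z_2+Z_3+o_2(h^3),\tag{3.8}$$
where
$$Z_1=\tilde T-q_s(0),\qquad Z_2=\frac{f_0(y)}{n_1}\Big(\frac N{P_s}-\frac{N'}{P'}\Big),\qquad Z_3=\frac1{n_1}\sum_i\big(\phi_n(e_i^\circ)-E[\phi_n(e_i^\circ)]\big).$$
To see this, write
$$\frac{N}{n_1p}\tilde T=\frac{N}{n_1p}Z_1+f_2(y+s)\Big(\frac N{n_1P_s}-1\Big)+f_2(y+s).$$

- The first term is $Z_1+o_2(h^3)$, because $E[Z_1^2\mid\mathcal G,N]=O(h^4)$ and $\|N/(n_1p)-1\|_2=O(\delta)$.
- In the second term the bracket has $L^2$ norm $O((nw)^{-1/2})=o(h^2)$, so $f_2(y+s)$ may be replaced by $f_0(y)$.
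- The third term is $f(y)+f_1'(y)(\bar e-\mu)+o_2(h^3)$.

Now insert (3.3), and replace $e_i$ by $e_i^\circ$ in the centered averages, which costs $O((w^3/n)^{1/2})=o(h^3)$ in $L^2$. This gives (3.8).

Each $Z_j$ has $L^2$ norm $O(h^2)$, so the remainder contributes $o(1/n)$ to the risk. Using $\delta/p\to0$ and (2.1) we find
$$E[Z_1^2]\le\rho_n+n^{-2},\qquad nE[Z_2^2]=f_0(y)^2\Big(\frac1p-\frac1{P'}\Big)+o(1),$$
$$nE[Z_3^2]=f_0(y)^2\Big(\frac1{P'}-1\Big)+\Delta+o(1).$$

It remains to treat the mixed terms. We have $E[Z_1\mid\mathcal G,N]=B(s)$, where $B(s)$ is the bias of $\tilde T$ under $q_s$. Since $E[Z_2\mid\mathcal G]=0$, both mixed terms involving $Z_2$ vanish. Since $Z_3$ is centered and $\mathcal G$-measurable, $E[Z_1Z_3]=E[(B(s)-B(\mu))Z_3]$.

The derivative $\partial_s\log q_s(u)$ is the difference between $(f_2'/f_2)(y+s+u)$ and a weighted average of $f_2'/f_2$ over the window. It is therefore $O(w)$. Thus the Hellinger distance $D_H$ between the samples under $q_s$ and $q_\mu$ is $O(\min(1,\sqrt{nw^3}\,|s-\mu|))$. Apply the inequality
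$$|E_PZ-E_QZ|\le D_H\,\big(\|Z\|_{L^2(P)}+\|Z\|_{L^2(Q)}\big)$$
to $Z=\tilde T-q_\mu(0)$. This yields
$$|B(s)-B(\mu)|\le C\big(h^2\sqrt{nw^3}+w\big)|s-\mu|.$$
As $\|Z_3\|_2=O((nw)^{-1/2})$, we get $E[Z_1Z_3]=O(h^2wn^{-1/2}+\sqrt w/n)=o(1/n)$.

This proves the upper bound in (3.7). For observed errors the same proof applies with $e_i=\varepsilon_i$, $s=\mu=0$, $\psi_n=0$ and without the term $\hat g$.

**3.7 (The lower bound in the smooth case)** We embed $Q(c)$ into $\mathcal F_n$, together with a least favorable one-dimensional parameter. The main point is to do so without increasing the smoothness constant.

*The least favorable direction.* Let $\Xi(\phi)=E_0[\psi\phi]+f_0(y)\phi(y)$ and $\nu=\Xi(x)$. Minimality of $b_*$ gives $\Xi(\tilde g)=0$. Hence $\Xi(g)=\nu E_0[g']$ and $\Xi(\psi)=f_0'(y)\nu$. With $\varphi=\psi-f_0(y)$ it follows that
$$f_0(y)H(y)+E_0[H\varphi]=\nu E_0[H'],\qquad2f_0'(y)\nu-E_0[\varphi^2]=\Delta-f_0(y)^2.\tag{3.9}$$
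For observed errors take $H=1$ and $\psi=\nu=\Delta=0$. Then (3.9) and everything below remain valid. Fix $\epsilon>0$, choose $\xi_*$ as in (3.4), and fix a center $c$.

*The submodel.* Let $\chi(u)=(1-(u/w)^{1000})^3$ on $I$, and $\chi=0$ elsewhere. Let $\omega$ be a smooth density on $[w,9w]$, obtained by rescaling a fixed bump, with $\omega\le1/(4w)$. Define the linear map
$$Jq=\chi q+\omega\int_I(1-\chi)q,$$
which preserves integrals.

Let $\phi$ solve $\phi''=\chi\,(c''-f_0''(y+\cdot))$ on $\mathbb R$, with $\phi(0)=c(0)-f_0(y)$ and $\phi'(0)=0$. Then $\phi'=O(w)$ and $\phi(u)=O(w^2+w|u|)$. Multiply $\phi$ by a rescaled smooth cutoff that equals one for $|u|\le w\log n$ and zero for $|u|\ge2w\log n$. Translate the product to $y$ and add it to $f_0$. Call the result $f_*$. Then $f_*-f_0=O(w^2\log n)$, and $(f_*-f_0)''=o(1)$ outside $y+I$.

For $q\in Q(c)$ and $|t|\le\tau:=wa^2$ put
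$$\theta=\frac t{2w},\qquad v=(1+\theta)q-c,\qquad p^0_{q,t}=f_*+(Jv)(\cdot-y)+t\xi_* .$$
Define $\Psi_q$, $z_q$ and $p_{q,t}$ by (3.5).

We have $\Psi_c(0)=O(w^3\log^2n)$. The function $J(q-c)$ has integral zero, $L^1$ norm $O(wa^2)$ and support of length $O(w)$. Hence $\Psi_q-\Psi_c=O(w^2a^2)$. Differentiation gives
$$\Psi_q'(t)=-\nu E_0[H']+f_0(y)H(y)+E_0[H\varphi]+o(1),$$
which is $o(1)$ by (3.9). Therefore
$$z_q=O(w^3\log^2n),\qquad z_q'=o(1),\qquad z_q-z_c=O(w^2a^2).\tag{3.10}$$

*The smoothness constraint.* Let $L_0=[f_0]_2<L$. Outside $y+I$ we have $|p_{q,t}''|\le L_0+o(1)$, since $\omega''\int(1-\chi)v=O(a^2/w^2)$. On $y+I$, almost everywhere,
$$p_{q,t}''(y+\cdot)=(1-\chi)f_0''(y+\cdot)+\chi(1+\theta)q''+2\chi'v'+\chi''v.$$
Here $v=O(a^2)$ and $[v]_2\le3L$, so that $v'=O(a)$. Also $\theta=o(\eta)$. With $x=|u|/w$ and $1-\chi(u)\ge x^{1000}$ we obtain
$$|p_{q,t}''(y+u)|\le L-\frac{\eta L}2-\frac{L-L_0}2x^{1000}+C\Big(\frac awx^{999}+\frac{a^2}{w^2}x^{998}\Big).$$
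If $x$ exceeds a large multiple of $a/w$, the last term is absorbed by the one before it. Otherwise it is $O((a/w)^{1000})=O(1/n)=o(\eta)$. Thus $[p_{q,t}]_2\le L$.

*Positivity.* Write
$$p_{q,t}=(1+\theta)(Jq)(\cdot-y)+G_{q,t},\qquad G_{q,t}=f_*-(Jc)(\cdot-y)+t\xi_*+z_q(t)^\top\xi .$$
The function $f_*(y+\cdot)-c$ vanishes at $0$ together with its derivative. On $I$ its second derivative is bounded by $2L(1-\chi)$. As $1-\chi$ increases in $|u|$, the function itself is bounded by $Lw^2(1-\chi)$. Hence $G_{q,t}(y+\cdot)\ge(1-\chi)(c-Lw^2)\ge0$ on $I$.

Outside $I$ we have $Jc\le f_0(y)/2$, and on $S$ we have $G_{q,t}=f_0+o(1)$. So $G_{q,t}\ge0$ everywhere. The error density $f=p_{q,t}(\cdot+\nu t)$ is within $O(w^2\log n)=o(r_n)$ of $f_0$, and its moment of order $4\kappa$ converges to that of $f_0$. Hence $f\in\mathcal F_n$.

*The target.* Taylor's formula gives $f(y)=\vartheta+O(\tau^2/w)=\vartheta+o(h^3)$, where
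$$\vartheta=q(0)+td_q,\qquad d_q=\frac{q(0)}{2w}+\nu q'(0)=\frac{f_0(y)^2}p+\nu f_0'(y)+o(1).$$
The bound to be proved is $O(h^4)$, so we may replace $f(y)$ by $\vartheta$.

*A more informative experiment.* Let $A$ be a sample of size $n^+$ from $q/p$. Independently, let $O_1,\dots,O_n$ be a sample from the law $\Pi_{q,t}$ on $\mathbb R\cup\{*\}$ that has mass $(1+\theta)p$ at $*$ and density $G_{q,t}$ on $\mathbb R$.

Replace the $j$th symbol $*$ by $y+A_j$ with probability $\chi(A_j)$, and otherwise by $y$ plus a draw from $\omega$. This produces a sample from $p_{q,t}$, except on the negligible event that more than $n^+$ symbols occur. It therefore suffices to consider bounded estimators $T(A,O)$.

On $\mathbb R$ the law $\Pi_{q,t}$ depends on $(q,t)$ only within $S$. By (3.10) its score $\dot l_{q,t}$ with respect to $t$ is bounded on $S$, and its Fisher information is
$$\frac p{4w^2(1+\theta)}+\int\frac{\xi_*^2}{f_0}+o(1)=i_n+o(1),\qquad i_n=\frac{f_0(y)^2}p+\int\frac{\xi_*^2}{f_0}.$$

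*The risk bound.* We adapt the proof of the van Trees inequality [see Gill and Levit (1995)]. Give $t$ the prior density $\lambda(t)=\tau^{-1}\cos^2(\pi t/(2\tau))$ on $[-\tau,\tau]$, and note that $n\tau^2\to\infty$. The statistic
$$\bar T(A)=\iint T(A,o)\,\Pi_{c,t}^{\otimes n}(do)\,\lambda(t)\,dt$$
does not depend on $q$. So we can choose $q\in Q(c)$ such that $D=\bar T(A)-q(0)$ satisfies $E[D^2]\ge\rho(n^+,Q(c))-n^{-2}$.

From now on expectations refer to this $q$ and to the prior on $t$. Put
$$W=\prod_{i=1}^n\frac{d\Pi_{c,t}}{d\Pi_{q,t}}(O_i),\qquad U=\frac1n\Big(\sum_{i=1}^n\dot l_{q,t}(O_i)+\frac{\lambda'(t)}{\lambda(t)}\Big).$$
The pair $(W,U)$ is independent of $D$. Symmetry of $\lambda$ and integration by parts in $t$ give, respectively,
$$E[(T-\vartheta)WD]=E[D^2],\qquad E[(T-\vartheta)U]=d_q/n .$$
Moreover $E[U^2]=(i_n+o(1))/n$.

By (3.10) and $nw^4a^4=n^{-0.244}=o(\eta)$,
$$E[W^2]\le(1+Cw^4a^4)^n\le1+\eta,$$
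$$E[WU]=\iint\dot l_{q,t}\,d(\Pi_{c,t}-\Pi_{q,t})\,\lambda(t)\,dt=O(w^2a^2).$$
In particular $2|E[D]E[WU]|\le\eta E[D^2]+o(1/n)$. Expanding $E[(T-\vartheta-WD-U)^2]\ge0$ now yields
$$E[(T-\vartheta)^2]\ge(1-2\eta)E[D^2]+\frac{2d_q-i_n}n-o\Big(\frac1n\Big).$$

By (3.4) and (3.9),
$$2d_q-i_n\ge f_0(y)^2\Big(\frac1p-1\Big)+\Delta-\epsilon-o(1).$$
Take the supremum over $c$, apply (3.6) and $\eta\rho_n=o(1/n)$, and let $\epsilon\to0$. This proves (3.7), and with it Theorem 3.1. $\square$

**3.8 (The upper bound in the rough case)** Let $\beta<1/4$. We first reduce the problem to estimating a known function of one location parameter.

Put $\ell=n^{-1/2}/\log n$ and set aside $n_0=\lceil n/\log n\rceil$ observations. From them compute $\hat m$ as in (3.1). For $x\in[\sqrt\ell,1-\sqrt\ell]$, $z\in\mathbb R$ and slopes $|\alpha|\le K$, also compute
$$\hat A(x,z,\alpha)=\frac{\#\{i\le n_0:|X_i-x|\le\sqrt\ell,\ |Y_i-z-\alpha(X_i-x)|\le\ell\}}{2\ell\;\#\{i\le n_0:|X_i-x|\le\sqrt\ell\}} .$$
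If the counts are replaced by their expectations, assumption 1 and $[f]_\beta\le L$ show that the ratio is within $O(\ell^\beta+\sqrt\ell)$ of
$$A_{f,m}(x,z,\alpha)=\frac12\int_{-1}^1f\big(z-m(x)+(\alpha-m'(x))\sqrt\ell\,u\big)\,du .$$

Strips and parallelograms form a Vapnik–Chervonenkis class. By the relative deviation inequality [see Boucheron et al. (2005), section 5.1], outside a negligible event every such set with probability $P$ has relative frequency $P+O(\sqrt{P\log n/n_0}+\log n/n_0)$. The stochastic error of $\hat A$ is therefore $O(\sqrt{\log n/(n_0\ell^{3/2})})$. This is $n^{-1/8}$ up to logarithms, and it is $o(\ell^\beta)$ because $\beta<1/4$. Hence
$$\sup|\hat A-A_{f,m}|\le C_1\ell^\beta$$
for a constant $C_1$.

Fix a countable dense set of admissible pairs $(f,m)$, using the supremum norm for $f$ and the $C^1$ norm for $m$. Let $(\tilde f,\tilde m)$ be its first member with
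$$\sup|\hat A-A_{\tilde f,\tilde m}|\le2C_1\ell^\beta,\qquad\|\tilde m-\hat m\|_{L^2[0,1]}\le 2n^{-0.31}.$$
Such a pair exists outside a negligible event. The argument for (3.1) also gives the bound $n^{-0.31}/2$, so we may and do halve the last tolerance. Then $\tilde m$ is as required in 3.3. With $\mu=\int(m-\tilde m)f_X$ we claim that
$$f(y)=\tilde f(y+\mu)+O(\ell^\beta).\tag{3.11}$$

Fix $x$, and let $F=f(\cdot-m(x))$ and $\tilde F=\tilde f(\cdot-\tilde m(x))$. Put $d=|m'(x)-\tilde m'(x)|\sqrt\ell$, and let $U_d$ be the uniform law on $[-d,d]$. Write $\approx$ for a distance of at most $3C_1\ell^\beta$ in the supremum norm. The slopes $m'(x)$, $\tilde m'(x)$ and their midpoint give, respectively,
$$F\approx\tilde F*U_d,\qquad F*U_d\approx\tilde F,\qquad F*U_{d/2}\approx\tilde F*U_{d/2}.$$
Since $U_d$ is the average of two translates of $U_{d/2}$, the last relation implies $F*U_d\approx\tilde F*U_d$. Hence $\sup|F-\tilde F|\le9C_1\ell^\beta$. [Comparing two smoothers through a third is in the spirit of Goldenshluger and Lepski (2008).] In particular
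$$|f(y)-\tilde f(y+m(x)-\tilde m(x))|\le9C_1\ell^\beta\qquad\text{for all }x\in[\sqrt\ell,1-\sqrt\ell].$$

In the integral defining $\mu$, replace the argument of $m-\tilde m$ by its projection onto this interval. This changes the integral by $O(\ell)$. By the intermediate value theorem, some $x$ in the interval satisfies $m(x)-\tilde m(x)=\mu+O(\ell)$. This proves (3.11), whose remainder is $o(n^{-\beta/2})$.

Now condition on the first sample and apply 3.3 to the remaining observations, with $s$ equal to $\bar e$ clipped to $[-h,h]$. Let $\hat\mu=\bar e-\gamma^\top\hat g(s)$. By (3.3) and Lyapunov's theorem, $\sqrt n(\hat\mu-\mu)$ converges in law to $N(0,\sigma_g^2)$ along every sequence of parameters, and its second moments are bounded.

Fix $\epsilon>0$. Add an independent $N(0,\epsilon\sigma_g^2/n)$ variable to $\hat\mu$, call the sum $\check\mu$, and put $v^2=(1+\epsilon)\sigma_g^2/n$. Because of the Gaussian convolution, the density of $Z_n=(\check\mu-\mu)/v$ converges pointwise. Hence $Z_n$ converges to $Z$ in total variation.

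The known function $\phi(z)=\tilde f(y+vz)/(Lv^\beta)$ satisfies $[\phi]_\beta\le1$. Choose an estimator $T_\phi$ with maximal risk at most $C_\beta+\epsilon$ in the Gaussian problem defining $C_\beta$. Clip $T_\phi(z)$ to $[\phi(z)-C_2,\phi(z)+C_2]$. This raises its risk by at most $4E[|Z|^{2\beta}1\{|Z|^\beta>C_2\}]$, which is below $\epsilon$ for a large constant $C_2$ not depending on $\phi$.

After clipping, the loss $(T_\phi(\check\mu/v)-\phi(\mu/v))^2$ is bounded by the uniformly integrable variables $(C_2+|Z_n|^\beta)^2$. Together with (3.11), this shows that the estimator $Lv^\beta T_\phi(\check\mu/v)$ has risk at most
$$L^2v^{2\beta}(C_\beta+2\epsilon+o(1)).$$
Letting $\epsilon\to0$ gives the upper bound in Theorem 3.2.

**3.9 (The lower bound in the rough case)** Apply 3.4 with $\nu=1$ and $\varphi(x)=(x-\gamma^\top\tilde g(x))/\sigma_g^2$. We have $E_0[\varphi]=0$, $E_0[\varphi\tilde g]=0$ and $E_0[\varepsilon\varphi(\varepsilon)]=1$. Hence $E_0[H\varphi]=E_0[H']$. By (3.4), $i=\int\xi_*^2/f_0$ can be made arbitrarily close to $\sigma_g^{-2}$. Put $v=(ni)^{-1/2}$.

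Fix $L'<L$, a number $A>0$, and a function $\phi$ with $[\phi]_\beta\le1$. We may assume $\phi(0)=0$. Let $\phi_A(u)$ be $\phi(u)$ clipped to the interval with endpoints $\pm(2A-|u|)_+^\beta$. Then $[\phi_A]_\beta\le1$, $\phi_A$ has compact support, and $\phi_A=\phi$ on $[-A,A]$.

For $t=v\mu$ with $|\mu|\le A$, apply (3.5) to
$$p_t^0(x)=f_0(x)+L'v^\beta\phi_A\Big(\frac{x-y}v\Big)+t\xi_*(x).$$
Here $z(0)=O(v^{1+\beta})$, and $z'(t)=o(1)$ because $E_0[H\varphi]=E_0[H']$.

Over distances at most $1/\log n$, the Hölder quotients of $p_t$ are at most $L'+o(1)$, since $f_0$ is Lipschitz. Over larger distances they are at most $[f_0]_\beta+o(1)$. Further, $p_t$ is positive, and $p_t-f_0$ is $O(n^{-\beta/2})$ and supported in a fixed compact set. Therefore $f=p_t(\cdot+t)\in\mathcal F_n$, and
$$f(y)=f_0(y)+L'v^\beta(\phi(\mu)+o(1)).$$

The ratio $p_t/p_0$ equals $1+t(\xi_*/f_0+o(1))$ uniformly on $S$, and it equals one elsewhere. The submodel is thus locally asymptotically normal, with limit experiment $N(\mu,1)$. By the asymptotic representation theorem [see van der Vaart (1998), chapter 9], the lower limit of $R_n(g)/(L'v^\beta)^2$ is at least the minimax risk for $\phi(\mu)$ in this experiment over any finite subset of $[-A,A]$.

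The supremum of these minimax risks over all finite subsets of $\mathbb R$ is the minimax risk over $\mathbb R$. Indeed, the estimators obeying a given risk bound at $\mu=0$ form a weakly compact subset of $L^2(N(0,1))$. The same bound at any other $\mu$ defines a closed convex subset, so the finite intersection property applies.

Now let $A\to\infty$, take the supremum over $\phi$, and let $L'\to L$ and $i\to\sigma_g^{-2}$. This proves Theorem 3.2. $\square$

## 4 Examples

**4.1 (Comparison with empirical likelihood)** In our notation, formula (3.12) of Muhsal and Neumeyer (2010) reads as follows. At $f_0$, the variance of their estimator differs from that of the kernel estimator based on the true errors by $\Lambda(b_{\rm EL})/n+o(1/n)$, where
$$b_{\rm EL}=f_0(y)\,E_0[g(\varepsilon)g(\varepsilon)^\top]^{-1}g(y).$$
For the unweighted residual-based estimator the corresponding term is $\Lambda(0)/n$.

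By Theorem 3.1, $\Lambda(0)/n$ is also the exact minimax effect of passing from observed errors to model (1.1). It can be negative, since the model includes centeredness. With additional information, however, the empirical likelihood term exceeds the minimax term by
$$\frac1n(b_{\rm EL}-b_*)^\top V(b_{\rm EL}-b_*).$$

**4.2 (Known variance, smooth densities)** Let $g(x)=(x,x^2-\sigma^2)^\top$, $\mu_3=E_0[\varepsilon^3]$ and $V_2=E_0[(\varepsilon^2-\sigma^2)^2]$. Theorem 3.1 gives
$$n(R_n(0)-R_n(g))\to\frac{\big(f_0(y)(y^2-\sigma^2)+\mu_3f_0'(y)\big)^2}{V_2}.$$
As $\tilde g(x)=(0,x^2-\sigma^2)^\top$, only the second components of $b_*$ and $b_{\rm EL}$ matter. They are
$$\frac{f_0(y)(y^2-\sigma^2)+\mu_3f_0'(y)}{V_2}\qquad\text{and}\qquad f_0(y)\frac{\sigma^2(y^2-\sigma^2)-\mu_3y}{\sigma^2V_2-\mu_3^2}.$$

For $\mu_3=0$ they agree. The variance reduction in section 4.2 of Muhsal and Neumeyer (2010) is then exactly the minimax value of the information. For $\mu_3\ne0$ they cannot agree at all $y$. Otherwise $\log f_0$ would be a polynomial of degree three, and $f_0$ would not be integrable.

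The difference can be large. Let $\varepsilon=S_0+\tau Z$, where $S_0$ is independent of $Z$ and takes the values $2$ and $-1$ with probabilities $1/3$ and $2/3$. Then $\sigma^2=2+\tau^2$, $\mu_3=2$ and $V_2=2+8\tau^2+2\tau^4$.

Take $y=2+\tau$ and let $\tau\to0$. Then $f_0'(y)$ is of exact order $\tau^{-2}$, and the two coefficients are asymptotic to $f_0'(y)$ and $-f_0'(y)/3$. Since $S_0^2-2=S_0$, we have $\Lambda(b)=2(f_0'(y)-b_2)^2+O(\tau^{-3})$ whenever $b_2=O(\tau^{-2})$. Hence
$$\frac{\Lambda(b_*)}{\Lambda(0)}\to0,\qquad\frac{\Lambda(b_{\rm EL})}{\Lambda(0)}\to\frac{16}9 .$$
Optimal use of the known variance removes almost the whole cost of the unknown regression function. The empirical likelihood weights enlarge the corresponding variance term by seven ninths.

**4.3 (Known variance, rough densities)** For the same $g$ we have $\sigma_g^2=\sigma^2-\mu_3^2/V_2$. For $0<\beta<1/4$, Theorem 3.2 gives
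$$\frac{R_n(g)}{R_n(0)}\to\Big(1-\frac{\mu_3^2}{\sigma^2V_2}\Big)^\beta=\big(1-\mathrm{Corr}^2(\varepsilon,\varepsilon^2)\big)^\beta .$$
So a known variance lowers the minimax risk in first order if and only if $\mu_3\neq0$. For the mixture in 4.2, with $L>[f_0]_\beta$, the limit is asymptotic to $(9\tau^2/2)^\beta$ as $\tau\to0$. A single smooth moment restriction can therefore reduce the minimax risk by an arbitrarily large factor.

## A Assumptions

1. The covariates take values in $[0,1]$ and are independent of the errors. For a fixed $K\ge1$, their unknown density satisfies $K^{-1}\le f_X\le K$ and is Lipschitz with constant $K$. The regression function satisfies $|m|\le K$, $|m'|\le K$ and $[m]_2\le K$.

2. The function $g:\mathbb R\to\mathbb R^k$ is twice continuously differentiable, with $|g|+|g'|+|g''|=O(1+|x|^\kappa)$ for some $\kappa\ge1$. The choice $g=0$ is allowed.

3. The density $f_0$ is everywhere positive and has two bounded continuous derivatives. It satisfies $\int xf_0=0$, $\int gf_0=0$, $\int|x|^{4\kappa}f_0<M$ and $[f_0]_\beta<L$.

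4. For $\beta=2$, $n^{-3/10}\le r_n=o(n^{-1/5})$. For $\beta<1/4$, $r_n\to0$ and $n^{\beta/2}r_n\to\infty$.

In both cases the radius is of larger order than the root mean squared error, so knowledge of $f_0$ does not itself provide a competitive estimator. For $\beta=2$, the upper limit on $r_n$ keeps the leading variance term, which is proportional to $f(y)n^{-4/5}$, constant over the class up to $o(1/n)$.

## B References

S. Boucheron, O. Bousquet, G. Lugosi (2005). *Theory of classification: a survey of some recent advances.* ESAIM Probab. Statist. 9, 323–375.

S. X. Chen (1997). *Empirical likelihood-based kernel density estimation.* Austral. J. Statist. 39, 47–56.

A. S. Dalalyan, G. K. Golubev, A. B. Tsybakov (2006). *Penalized maximum likelihood and semiparametric second-order efficiency.* Ann. Statist. 34, 169–201.

D. L. Donoho, R. C. Liu (1991). *Geometrizing rates of convergence, III.* Ann. Statist. 19, 668–701.

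S. Efromovich (2005). *Estimation of the density of regression errors.* Ann. Statist. 33, 2194–2227.

R. D. Gill, B. Y. Levit (1995). *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound.* Bernoulli 1, 59–79.

A. Goldenshluger, O. Lepski (2008). *Universal pointwise selection rule in multivariate function estimation.* Bernoulli 14, 1150–1190.

G. K. Golubev, B. Y. Levit (1996). *On the second order minimax estimation of distribution functions.* Math. Methods Statist. 5, 1–31.

L. Györfi, M. Kohler, A. Krzyżak, H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.

S. Kiwitt, E.-R. Nagel, N. Neumeyer (2008). *Empirical likelihood estimators for the error distribution in nonparametric regression models.* Math. Methods Statist. 17, 241–260.

B. Muhsal, N. Neumeyer (2010). *A note on residual-based empirical likelihood kernel density estimation.* Electron. J. Statist. 4, doi:10.1214/10-EJS586. Formula and section numbers refer to Preprint 2010-05, Universität Hamburg.

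U. U. Müller, A. Schick, W. Wefelmeyer (2004). *Estimating linear functionals of the error distribution in nonparametric regression.* J. Statist. Plann. Inference 119, 75–93.

V. Oryshchenko, R. J. Smith (2019). *Improved density and distribution function estimation.* Electron. J. Statist. 13; arXiv:1711.04793.

J. Qin, J. Lawless (1994). *Empirical likelihood and general estimating equations.* Ann. Statist. 22, 300–325.

J. Sacks, W. Strawderman (1982). *Improvements on linear minimax estimates.* In: Statistical Decision Theory and Related Topics III, Vol. 2, 287–304. Academic Press.

J. Sacks, D. Ylvisaker (1981). *Asymptotically optimum kernels for density estimation at a point.* Ann. Statist. 9, 334–346.

A. W. van der Vaart (1998). *Asymptotic Statistics.* Cambridge University Press.
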